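# A Note on Extended Formulations for Permutahedra and OWL Norms with Repeated Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give exact linear extended formulations for permutahedra and ordered weighted $\ell_1$ (OWL) norms whose size adapts to ties among the weights. If $w\in\mathbb R^n$ has $V$ distinct rearrangements, then $O(\log V+n\log\log n)$ inequalities suffice. For nonconstant $w$, at least $\Omega(\log V+n)$ are needed. The size is therefore within a factor $O(\log\log n)$ of optimal, and within a constant factor once $\log V\ge n\log\log n$. The bound also holds when $w$ is a variable with a prescribed order and pattern of ties. In that setting we show that a pattern with $\log V\le n$ can require $\Omega(n\log\log\log n)$ inequalities. The constants are large, and we make no claim of practical efficiency.

## 1 Introduction

Two widely used regularizers depend only on the sorted magnitudes of their argument. For nonzero weights $w_1\ge\dots\ge w_n\ge0$, the OWL or SLOPE norm [4, 20] is
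$$\|x\|_w^{owl}:=\sum\nolimits_{i\in[n]}w_i|x|^\downarrow_i .$$
The $k$-support norm [3] has as its unit ball the convex hull of the $k$-sparse vectors in the unit $\ell_p$ ball, usually with $p=2$. Both can be modeled through the *permutahedron* $\mathcal P(w)$, the convex hull of the rearrangements of $w$.

Goemans [7] used sorting networks to describe $\mathcal P(w)$ with $O(n\log n)$ inequalities. Lim [13] observed that a smaller network suffices when $w$ is nonnegative and $k$-sparse, which gives $O(n\log k)$. Sparsity is one particular pattern of ties, in which the last $n-k$ entries agree. We ask how much an *arbitrary* pattern of ties can save.

A pattern is a set $K\subseteq[n-1]$ of positions after which the weights may drop. It divides $[n]$ into runs of lengths $n_1,\dots,n_d$. Put
$$V_K:=\frac{n!}{n_1!\cdots n_d!},\qquad \mathcal W_K:=\{w: w_1\ge\dots\ge w_n,\ w_j=w_{j+1}\text{ for }j\in[n-1]\setminus K\},$$
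$$\mathcal M_K:=\{(x,w): w\in\mathcal W_K,\ x\in\mathcal P(w)\}.$$

**Theorem 1.1.** *For every $n$ and $K$, the cone $\mathcal M_K$ has a linear extended formulation with $O(\log V_K+n\log\log n)$ variables and constraints.*

**Corollary 1.2.** *Let $w\in\mathbb R^n$ be nonconstant, with $V$ distinct rearrangements.*

*(a) The least number of inequalities in a linear extended formulation of $\mathcal P(w)$ is $\Omega(\log V+n)$ and $O(\log V+n\log\log n)$. In particular, it is $\Theta(\log V)$ when $\log V\ge n\log\log n$.*

*(b) If $w$ is sorted and nonnegative, the same bounds hold for $\{(x,\lambda):\|x\|^{owl}_w\le\lambda\}$.*

*(c) The epigraph of the $k$-support norm has a formulation with one $\ell_p$ constraint on $k$ entries and $O(k\log k+n\log\log n)$ linear constraints.*

When the weights are variables, the additive term cannot be reduced to $O(n)$.

**Theorem 1.3.** *For $K=[\lfloor n/\log n\rfloor]$ we have $\log V_K\le n$, but every linear extended formulation of $\mathcal M_K$ has $\Omega(n\log\log\log n)$ inequalities.*

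**Comparison with earlier formulations.** Besides the $O(n\log n)$ bound [7, 11] and Lim's bound, there is the standard $O(nd)$ formulation for $d$ distinct weights, based on sums of largest entries [16, 12]. Suppose that $w$ has about $n\log\log n/\log n$ distinct entries followed by a constant tail. None of these bounds is then better than $n\log n$, whereas Corollary 1.2 gives the exact order $\Theta(n\log\log n)$.

A better comparator network could not achieve this. Alekseev [2] proved that separating the $j$ largest inputs from the rest already takes $(n-j)\lceil\log(j+1)\rceil$ comparators. On the other hand, $O(\log V_K+n)$ *adaptive* comparisons suffice to separate all the runs [5]. Theorem 1.1 shows that linear formulations come close to the adaptive bound.

**Preliminaries.** A linear extended formulation of a set is a system of linear equations and inequalities whose solution set projects onto it. Logarithms are binary, and $\log\log n$ is read as at least $1$. We write $x(S)=\sum_{i\in S}x_i$, and square brackets around a statement denote its indicator.

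The nonnegative rank $\operatorname{rk}_+G$ is the least number of nonnegative rank-one matrices summing to $G$. It is subadditive, and it does not increase when rows or columns are repeated or scaled by nonnegative numbers. For $G\ge0$ it is at most the number of distinct rows.

We use sorting networks with $O(n\log n)$ comparators [1]. We also use Rado's theorem [17]: for sorted $w$, we have $x\in\mathcal P(w)$ if and only if $x([n])=w([n])$ and $x(S)\le w([|S|])$ for all $S\subseteq[n]$.

## 2 Extended Formulations via Token Maps

Think of $S\subseteq[n]$ as a placement of tokens on $n$ wires, and call the empty wires holes. A *token map* is a function $\varphi:2^{[n]}\to2^{[n]}$ with $|\varphi(S)|=|S|$ whose *gain matrix*
$$G_\varphi(S,T):=|\varphi(S)\cap\varphi(T)|-|S\cap T|$$
is nonnegative. Its *cost* is $\operatorname{rk}_+G_\varphi$. We need four basic facts.

- Costs are subadditive under composition, since $G_{\psi\circ\varphi}(S,T)=G_\varphi(S,T)+G_\psi(\varphi(S),\varphi(T))$. Adding untouched wires or permuting wires costs nothing.
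- A comparator moves a token from wire $j$ to wire $i$ if $i$ is empty. Its gain is $1$ when $S$ and $T$ meet $\{i,j\}$ in different singletons, and $0$ otherwise. It therefore costs $2$, and sorting costs $O(n\log n)$.
- Token maps are monotone, because $S\subseteq T$ implies $|\varphi(S)\cap\varphi(T)|\ge|\varphi(S)|$.
- Exchanging tokens and holes preserves cost, because $S\mapsto\varphi(S^c)^c$ has gain $G_\varphi(S^c,T^c)$.

We say that $\varphi$ *cuts at* $j$ if every $S$ satisfies $\varphi(S)\subseteq[j]$ or $\varphi(S)\supseteq[j]$. Suppose that $\varphi$ cuts at every $j\in K$ and has cost $N$. If $|T|\in K$, then $\varphi(T)=[|T|]$, and this set is comparable with every $\varphi(S)$. Hence there are $a_r,b_r\ge0$ with
$$\min(|S|,|T|)-|S\cap T|=\sum_{r=1}^Na_r(S)b_r(T)\qquad(S\subseteq[n],\ |T|\in K).\tag{1}$$
Following Yannakakis [19], consider the system
$$w\in\mathcal W_K,\quad y\ge0,\quad x([n])=w([n]),\quad w([|S|])-x(S)=\sum_{r=1}^Na_r(S)y_r\ \text{ for all }S.\tag{2}$$
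It has $N+2n$ variables, so at most that many of its equations need to be kept.

By Rado's theorem, every solution has $x\in\mathcal P(w)$. Conversely, a rearrangement of $w\in\mathcal W_K$ can be written as $x=w_n\mathbf 1+\sum_{j\in K}(w_j-w_{j+1})\mathbf 1_{T_j}$ with $|T_j|=j$. By (1), the choice $y_r=\sum_{j\in K}(w_j-w_{j+1})b_r(T_j)$ satisfies (2). Taking convex combinations proves the following.

**Proposition 2.1.** *A token map of cost $N$ that cuts at every $j\in K$ gives a formulation of $\mathcal M_K$ with $O(N+n)$ variables and constraints.*

For sorting networks, this is the telescoping factorization of [6, 18]. The advantage of the general definition is that a token map can cost much less than any comparator network computing it.

## 3 Selection via Shared Inequalities

A token map is a *$k$-selector* if $\varphi(S)\supseteq[\min(k,|S|)]$ for all $S$. By monotonicity, it is enough to check that $\varphi(S)=[|S|]$ whenever $|S|\le k$.

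**Proposition 3.1.** *For $1\le t\le B$, there is a $t$-selector on $B$ wires of cost $O(B+t^{44})$.*

We divide the wires into blocks, of which only a few contribute selected tokens. Grouping the blocks along lines of a finite vector space lets many blocks share one factorization. The use of many alternative lines through a point is borrowed from batch codes [10].

**Construction behind Proposition 3.1.** Let $q$ be the least power of two with $q\ge49t^5$, and let $C=\mathbb F_q^4$. Then $|C|=O(t^{20})$. If $B\le|C|$, we simply sort. Otherwise the first $|C|$ wires form a block $*$, which contains one *head* wire for each $c\in C$. We divide the other wires into consecutive blocks indexed by $C$, each with at most $L=\lfloor B/|C|\rfloor$ wires.

The map has two steps.

1. Compare each wire of block $c$ with its head, moving tokens towards the head. This costs at most $2B$. Afterwards, every nonempty block $c\in C$ has an occupied head.
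2. Let $X$ be the first $\min(t,|S|)$ tokens of the current set $S$. Move them to wires $1,\dots,|X|$.

Let $S,T$ range over the outputs of the first step, and define $Y$ from $T$ as $X$ is defined from $S$. The gain of the second step is
$$G(S,T)=\min(|X|,|Y|)-|(X\cup Y)\cap S\cap T|.$$
We must show that $\operatorname{rk}_+G=O(B+t^{44})$.

**A single block.** A *state* is a pair $z=(\gamma,Z)$ with $\gamma\in\{0,\dots,t\}$ and $Z\subseteq[L]$. Let $I$ consist of the first $x=\min(t-\gamma,|Z|)$ elements of $Z$. Define $I'$ and $y$ likewise for a second state $z'=(\gamma',Z')$. Put
$$\mu(z,z')=\min(\gamma+x,\gamma'+y)-\min(\gamma,\gamma'),$$
$$F(z,z')=\mu(z,z')-|I\cap Z'|-|I'\cap(Z\setminus I)|.$$

The matrix $F$ is the gain of $tL$ comparators. Indeed, take $t$ auxiliary wires with the first $\gamma$ occupied, and $L$ wires holding $Z$. Compare each of the latter in turn with auxiliary wires $1,\dots,t$. This moves exactly $I$ to the next free auxiliary wires. Thus $\operatorname{rk}_+F\le2tL$.

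Shifting $F$ by a constant removes the factor $t$. We have $0\le\mu\le t$ and
$$2t-F=(2t-\mu)+|I\cap Z'|+|I'\cap(Z\setminus I)|,$$
$$2t+F=(2t+\mu-x-y)+|I\setminus Z'|+|I'\setminus(Z\setminus I)|.$$
In each line the first term is nonnegative and depends on $z$ only through $(\gamma,x)$. Each of the other terms has nonnegative rank at most $L$. Therefore
$$\operatorname{rk}_+(2t\pm F)\le\rho:=2L+(t+1)^2.\tag{3}$$

**Splitting the gain.** For $c\in C\cup\{*\}$, let $S_c$ and $X_c$ be the parts of $S$ and $X$ in block $c$, and let $x_c=|X_c|$. Call $c$ *closed* for $S$ if the blocks up to and including $c$ hold at least $t$ tokens, and *open* otherwise. Give it the state $z_c=(t-x_c,S_c)$ if closed and $z_c=(0,S_c)$ if open. For block $*$ we use $|C|$ in place of $L$. In both cases the set $I$ of the state is $X_c$. Define $T_c,Y_c,y_c,z'_c$ from $T$ in the same way.

Let $\mu_c=0$ if $S_c$ or $T_c$ is empty. Otherwise let
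$$\mu_c=\mu(z_c,z_c')=\begin{cases}\min(x_c,y_c)&\text{if $c$ is open for both sets,}\\ x_c&\text{if $c$ is open for $S$ only,}\\ y_c&\text{if $c$ is open for $T$ only,}\\ \max(x_c,y_c)&\text{if $c$ is closed for both sets.}\end{cases}\tag{4}$$
Then
$$G=\Gamma+\sum_{c:\,S_c,T_c\ne\emptyset}F(z_c,z'_c),\qquad\text{where }\ \Gamma:=\min(|X|,|Y|)-\sum_c\mu_c.$$
The term for block $*$ has nonnegative rank at most $2t|C|$.

Let $H=\{c\in C:S_c\neq\emptyset\}$ and $A=\{c\in C:X_c\ne\emptyset\}$, and define $H',A'$ from $T$. If $A\neq\emptyset$, then $X$ contains all occupied heads, so $|A|\le|H|<t$. The same holds for $A'$ and $H'$.

A block $c\in H'\setminus A'$ is closed for $T$ and has $y_c=0$, so by (4) it contributes $|X_c\setminus T_c|$. The blocks of $C$ outside $A\cap A'$ thus contribute
$$\sum_{c\in C}\Big([c\in H'\setminus A']\,|X_c\setminus T_c|+[c\in H\setminus A]\,|Y_c\setminus S_c|\Big),$$
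which has nonnegative rank at most $2B$. It remains to factor $\Gamma+\sum_{c\in A\cap A'}F(z_c,z'_c)$.

**Sharing one factorization among many blocks.** Fix a set $\Lambda\subseteq\mathbb F_q$ of $7t^2$ slopes. For $a,b\in\Lambda$, let $u_a=(1,a,0,0)$ and $v_b=(0,0,1,b)$. We define three $C\times C$ matrices. They vanish unless $c-c'=\alpha u_a+\beta v_b$ for some $\alpha,\beta$, in which case
$$E_{ab}=[\alpha=\beta],\qquad\Delta_{ab}=[\alpha\neq0][\beta\neq0],\qquad Q_{ab}=4\Pr\nolimits_\xi\big(\xi(\alpha)=\xi(\beta)=1\big).$$
Here $\xi:\mathbb F_q\to\mathbb F_2$ is a uniformly random $\mathbb F_2$-linear map. The value of $Q_{ab}$ is $0$ if $\alpha\beta=0$, is $2$ if $\alpha=\beta\ne0$, and is $1$ otherwise. Hence
$$[c=c']=E_{ab}+\Delta_{ab}-Q_{ab},\qquad Q_{ab}\le2\Delta_{ab}.\tag{5}$$

The matrix $E_{ab}$ indicates membership in the same coset of a line, so $\operatorname{rk}_+E_{ab}\le|C|/q$. Also $\operatorname{rk}_+Q_{ab}\le4|C|/q$: use one term for each coset of $\operatorname{span}(u_a,v_b)$, each $\xi$, and each value of $(\xi(c_1),\xi(c_3))$.

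If $A\ne\emptyset$, call $a$ *good* for $S$ when no $c,c'\in H$ satisfy $c_1\ne c_1'$ and $c_2-c'_2=a(c_1-c'_1)$. If $A=\emptyset$, call every slope good. Each pair in $H$ excludes at most one slope, so at least $6t^2$ slopes are good. Let $p_a=p_a(S)$ be the uniform distribution on them. Define $p'_b=p'_b(T)$ in the same way from $A'$, $H'$ and coordinates $3,4$.

Abbreviate $\sum_{a,b}p_ap'_b\sum_{c\in A,\,c'\in A'}$ by $\sum'$, and $F(z_c,z'_{c'})$ by $F$. By (5),
$$\sum_{c\in A\cap A'}F(z_c,z'_c)={\sum}'E_{ab}F+{\sum}'Q_{ab}(2t-F)+{\sum}'\Delta_{ab}(2t+F)-\mathrm{Err},\tag{6}$$
where $\mathrm{Err}=2t\sum'(\Delta_{ab}+Q_{ab})$.

For fixed $a,b$, multiply a rank-one term of $E_{ab}$ by a rank-one term of $F$, and sum over $c\in A$ and $c'\in A'$. The result is a function of $S$ times a function of $T$. Since $q\ge t|\Lambda|^2$, the first sum on the right of (6) has nonnegative rank at most $|\Lambda|^2(|C|/q)\,2tL\le2B$. In the same way, (3) bounds the second by $4\rho|C|$.

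The third sum needs no factor $|\Lambda|^2$. We have
$$\Delta_{ab}(c,c')=\sum_{s\in C}[c-s\in\mathbb F_q^*u_a]\,[s-c'\in\mathbb F_q^*v_b].$$
So, writing $2t+F=\sum_{r\le\rho}f_r(z)f'_r(z')$ with nonnegative factors, the third sum equals
$$\sum_{s\in C}\sum_{r\le\rho}\Big(\sum_{a,\,c\in A}p_a[c-s\in\mathbb F_q^*u_a]f_r(z_c)\Big)\Big(\sum_{b,\,c'\in A'}p'_b[s-c'\in\mathbb F_q^*v_b]f'_r(z'_{c'})\Big).$$
This has $\rho|C|=O(B+t^{22})$ terms.

**Absorbing the error.** We finish by showing that $\operatorname{rk}_+(\Gamma-\mathrm{Err})=O(t^{44})$. Give $S$ the label $\ell(S)=(c,x_c)$, where $c$ is its first closed block, or $(\infty,t-|X|)$ if it has none. Order labels lexicographically, using the order of the blocks.

Suppose that $\ell(S)\ge\ell(T)$. Then $|X|\le|Y|$, and no block is open for $T$ only. A block closed for both sets either has $y_c=0$, or is the first closed block of both and has $y_c\le x_c$. So (4) gives $\mu_c\le x_c$ for every $c$, and
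$$\Gamma-\mathrm{Err}=\sum_{c\in C\cup\{*\}}\ \sum_{a\in\Lambda}p_a\big(x_c-\mu_c-[c\in A]\,e_{a,c}(T)\big),\tag{7}$$
where $e_{a,*}=0$ and, for $c\in C$,
$$e_{a,c}(T)=2t\sum_{c'\in A'}\sum_bp'_b\,(\Delta_{ab}+Q_{ab})(c,c').$$

For each $c'$ at most one $b$ contributes, so $e_{a,c}\le2t\cdot t\cdot3/(6t^2)=1$. If $e_{a,c}>0$, then some $c'\in A'$ and some good $b$ satisfy $c_3\ne c'_3$ and $c_4-c_4'=b(c_3-c_3')$. Goodness forces $c\notin H'$, so $\mu_c=0$. Since $x_c\ge1$ for $c\in A$, every parenthesis in (7) is nonnegative.

Fix $c$ and $a$, and multiply the parenthesis by $[\ell(S)\ge\ell(T)]$. The row of $S$ in the resulting nonnegative matrix is determined by $\ell(S)$, by $x_c$, and by whether $S_c$ is empty. There are thus $O(t^2|C|)$ distinct rows. Scaling by $p_a(S)$ and summing over $c,a$ gives nonnegative rank $O(t^4|C|^2)=O(t^{44})$. The pairs with $\ell(S)<\ell(T)$ are handled by exchanging the roles of the two sets. This proves Proposition 3.1. ∎

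**Selecting many tokens.** We now connect small selectors by expanding wirings, as is done with comparators in [1]. As the remaining tokens become sparser we can afford larger selectors, so their density falls doubly exponentially.

**Proposition 3.2.** *For $1\le k\le n$, there is a $k$-selector on $n$ wires of cost $O(n\log\log n+k\log k)$.*

*Proof.* Let $t_0$ be a large constant. We show that if $n\ge t_0^{200}k$, then a map of cost $O(n\log\log n)$ sends every set of size at most $k$ into a fixed set of at most $n/2$ wires. We can then repeat on those wires until $O(k)$ remain, and sort. The costs form a geometric series, which gives the proposition.

The map proceeds in rounds, during which wires are *retired*. A round with parameter $t$ starts with $n'\in[n/2,n]$ live wires holding at most $n/t^{200}$ tokens. Initially $t=t_0$. We stop when $t^{200}>n$, since no live token then remains.

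Put $B=t^{44}$ and $u=\lfloor n/t^{201}\rfloor$. We choose two partitions of the live wires into $J=\lceil n'/B\rceil$ blocks of size at most $B$, with the following property: any union of $u$ blocks of the first meets any union of $u$ blocks of the second in at most $4u$ wires.

This is trivial for $u=0$. Otherwise, let the second partition be a uniformly random image of the first, and put $\delta=uB/n'\le2B/t^{201}$. The probability of failure is at most
$$\binom Ju^2\binom{uB}{4u}\delta^{4u}\le\Big(\frac{2e}{\delta}\Big)^{2u}(B\delta)^{4u}\le\big(16e^2t^{-138}\big)^u<1.$$

Apply a $t$-selector to each block of the first partition, and retire its first $t$ wires. A block with at most $t$ wires is retired entirely. Then do the same with the live wires in each block of the second partition. By Proposition 3.1, the round costs $O(n)$.

In each pass, live tokens survive only in blocks that held more than $t$ tokens, and there are at most $u$ such blocks. After the first pass, all live tokens therefore lie in $u$ blocks of the first partition. Any $u$ blocks of the second partition then hold at most $4u$ of them. So at most $4n/t^{201}$ live tokens survive the round.

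The next parameter is $\lfloor(t^{201}/4)^{1/200}\rfloor\ge t^{1+1/400}$, so there are $O(\log\log n)$ rounds. A round retires at most $2Jt\le4n/t^{43}$ wires. For large $t_0$, at most $n/2$ wires are ever retired, and at the end they hold all the tokens. ∎

## 4 Extended Formulations via Repeated Splitting

We first cut at a few positions at once, by sorting approximately and then repairing the errors with selectors. A similar outline is used for Boolean sorting circuits in [14]. Approximate sorting goes back to [1], and we include a short proof of the version we need.

**Lemma 4.1.** *For $0<\varepsilon\le1/2$, there is a token map of cost $O(n\log(1/\varepsilon))$ with $|\varphi(S)\,\triangle\,[|S|]|\le\varepsilon n$ for every $S$.*

*Proof.* Let $\eta=\varepsilon/6$ and $B=\lceil\eta^{-3}\rceil$. If $n<4B/\varepsilon$, we sort. Otherwise, leaving fewer than $B$ final wires untouched adds at most $2B\le\varepsilon n/2$ to the error. So it suffices to achieve error $3\eta n$ when $n=JB$ for an integer $J$.

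Arrange the wires in $J$ rows of length $B$. Sort the rows, apply a fixed permutation $\pi$ to all wires, sort the rows again, and read the wires column by column. This costs $O(n\log B)$.

At most $(B+1)^J$ sets can occur after the first sort. Fix one, of size $s$, and fix a set of rows. For uniformly random $\pi$, Hoeffding's bound for sampling without replacement [9] says that the number of tokens in these rows differs from its mean by more than $\eta n$ with probability at most $2e^{-2\eta^2n}$. Since $2(2B+2)^Je^{-2\eta^2JB}<1$, one permutation works for all choices.

Applying this to the rows with above-average counts shows that the row counts $s_i$ satisfy $\sum_i|s_i-s/J|\le2\eta n$. The set $[s]$ meets each row in an initial segment whose length is within $1$ of $s/J$. The error is thus at most $2\eta n+J\le3\eta n$. ∎

**Proposition 4.2.** *Given a division of $[n]$ into $m\ge2$ intervals, there is a token map of cost $O(n\log m+n\log\log n)$ that cuts at all their boundaries.*

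*Proof.* Apply Lemma 4.1 with $\varepsilon=1/(m\log n)$, and let $k=\lfloor\varepsilon n\rfloor$. If $k=0$, the result is sorted. Otherwise consider each interval with more than $2k$ wires. Apply a $k$-selector to it. On the wires after its first $k$, apply a $k$-selector for holes, directed towards the end of the interval.

Call the first $k$ and last $k$ wires of such an interval *border* wires, and the others *interior*. In shorter intervals, all wires are border wires. Each interval now has two properties:

(i) If it has an interior token, its first $k$ wires all hold tokens.

(ii) If it has an interior hole, its last $k$ wires are all holes.

Finally, sort all border wires together. There are at most $2mk\le2n/\log n$ of them, so this costs $O(n)$. By Proposition 3.2, the selectors cost $O(n\log\log n+mk\log k)=O(n\log\log n)$.

Let $j$ be a boundary and suppose that $|S|\le j$. Just before the final sort, the number $h$ of tokens beyond $j$ is at most $k$. By (i), all of them are on border wires. There are at least $h$ holes in $[j]$. Either all holes in $[j]$ are on border wires, or, by (ii), at least $k$ are. In both cases the border wires in $[j]$ have room for all $h$ tokens, and the final sort moves them there. The case $|S|\ge j$ follows by exchanging tokens and holes. ∎

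**Construction behind Theorem 1.1.** We may assume $n\ge4$. Let $b=\lceil\log n\rceil$, and let $h$ be least with $b^h\ge n$. The *level-$l$ intervals* are the nonempty sets $\{ab^l+1,\dots,(a+1)b^l\}\cap[n]$ with $a$ an integer. An interval is *mixed* if it meets more than one run of $K$. For $l=h,\dots,1$, apply Proposition 4.2 inside each mixed level-$l$ interval to cut it into its level-$(l-1)$ intervals. If there is only one of these, do nothing.

The parent of a mixed interval is mixed. So when we process $\{i+1,\dots,i'\}$, the map built so far already cuts at $i$ and $i'$. The current set is then contained in $[i]$, contains $[i']$, or lies between the two. It follows that the new cuts hold globally and that earlier cuts are preserved. Each $j\in K$ becomes a cut at the lowest level where $j$ and $j+1$ share an interval.

Processing an interval costs $O(\log b)$ per wire. A wire lies in a mixed level-$l$ interval only if it is among the first or last $b^l$ wires of its run. The total cost is therefore at most
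$$O(\log b)\sum_{i=1}^d\sum_{l=1}^h\min(n_i,2b^l)\le O(\log b)\sum_{i=1}^dn_i\Big(6+\log_b\frac n{n_i}\Big)=O\Big(n\log\log n+\sum_{i=1}^dn_i\log\frac n{n_i}\Big).$$
Since $V_K\ge(n/e)^n/\prod_in_i^{n_i}$, the last sum is at most $\log V_K+n\log e$. Proposition 2.1 completes the proof. ∎

**From the cone to the norms.** We now prove Corollary 1.2.

For (a), sort $w$, let $K$ be the set of positions where it drops, and fix $w$ in Theorem 1.1. The lower bound is Goemans's argument [7]: a projection of a polyhedron with $N$ inequalities has at most $2^N$ nonempty faces. The polytope $\mathcal P(w)$ has $V$ vertices and dimension $n-1$, hence at least $\max(V,2^{n-1})$ nonempty faces.

For (b), we have $\|x\|_w^{owl}\le\lambda$ if and only if some $z$ satisfies $-z\le x\le z$ and $\max_{u\in\mathcal P(w)}\langle u,z\rangle\le\lambda$. Dualizing the formulation from (a) expresses this with the same order of size. The unit ball is the polar of the convex hull of the signed rearrangements of $w$. It has dimension $n$ and at least $V$ facets, which gives the lower bound.

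For (c), the case $k=n$ is trivial, so take $K=[k]$ with $k<n$. As in [13, 12], the epigraph is described by
$$-u\le x\le u,\qquad(u,w)\in\mathcal M_K,\qquad w_n=0,\qquad\|(w_1,\dots,w_k)\|_p\le\lambda.$$
Here $\log V_K\le k\log n\le k\log k+n$. ∎

## 5 The Additive Term: A Lower Bound and Observations

We use Hansel's lemma [8]: if complete bipartite graphs cover the edges of the complete graph on $R$ vertices, then their vertex counts sum to at least $R\log R$.

**Proof of Theorem 1.3.** Let $k=\lfloor n/\log n\rfloor$, so that $\log V_K\le k\log n\le n$. Take a formulation with $N$ inequalities. We may assume that $n$ is large and $N\le n\log n$.

Each inequality $x(S)\le w([|S|])$ is valid for $\mathcal M_K$ and tight at the origin. By linear programming duality, its slack is a nonnegative combination of the $N$ slacks of the formulation. Evaluating at lifts of the points $(\mathbf 1_T,\mathbf 1_{[|T|]})$ gives a factorization (1) for all $|S|,|T|\le k$. Its left side vanishes exactly when $S$ and $T$ are comparable.

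Let $g_r(U)$ indicate that $U$ contains some $S$ with $a_r(S)>0$. Define $h_r(U)$ likewise from $b_r$. Both functions are monotone. For incomparable $S,T$ of size at most $k$, a positive term of (1) gives an index $r$ with
$$g_r(S)=h_r(T)=1,\qquad g_r(T)=h_r(S)=0,\tag{8}$$
because that term vanishes on all comparable pairs.

*Choosing a base set.* Put $D=\lceil2N/k\rceil=O(\log^2n)$ and $\nu(U)=\sum_rg_r(U)$. Choose $A\subseteq[n]$ maximizing $\nu(A)-D|A|$. Then $|A|\le k/2$, and
$$\nu(A\cup W)-\nu(A)\le D|W|\quad\text{for every }W.\tag{9}$$
Number the elements outside $A$ as $1,\dots,n'$. Let $d_r(i)$ be the least size of a set $W\subseteq\{i,\dots,n'\}$ with $g_r(A\cup W)=1$, or $\infty$ if there is none.

Set $\omega_1=1$ and $\omega_{u+1}=2D\omega_u^2$, and let $R$ be the largest index with $\omega_R\le k/2$. Since $2D\omega_u=(2D)^{2^{u-1}}$, we have $R=\Omega(\log\log n)$. For $u\le R$, say that $i$ *charges* $(r,u)$ if $d_r(i)\le\omega_u<d_r(i+1)$. The function $d_r$ is nondecreasing, so each pair is charged at most once. There are thus at most $NR$ charges.

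*Counting the charges of one element.* Fix $i\le n'-\omega_R$. We build sets $\emptyset=W_1\subset\dots\subset W_R\subseteq\{i+1,\dots,n'\}$ with $|W_u|=\omega_u-1$, and write $T_u=A\cup W_u$ and $S_u=T_u\cup\{i\}$.

To obtain $W_{u+1}$, consider each $r$ with $g_r(S_u)=1$, $g_r(A)=0$ and $d_r(i+1)\le\omega_u$. Add to $W_u$ a set attaining $d_r(i+1)$. By (9), this adds at most $D\omega_u^2$ elements in total, and we pad to the required size. Consequently, if $g_r(S_u)=1$ and $g_r(T_{u+1})=0$, then $i$ charges $(r,u)$.

Define the disjoint subsets of $[R]$
$$P_r=\{u:i\text{ charges }(r,u),\ h_r(T_u)=0\},\qquad P'_r=\{v\ge2:i\text{ charges }(r,v-1),\ h_r(T_v)=1\}.$$
For $u<v$, the sets $S_u$ and $T_v$ are incomparable and have size at most $k$. For the index $r$ given by (8), monotonicity shows that $u\in P_r$ and $v\in P'_r$. By Hansel's lemma, $\sum_r(|P_r|+|P'_r|)\ge R\log R$, so $i$ makes at least $\frac12R\log R$ charges.

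Summing over $i$ gives $N\ge\frac12(n-k)\log R=\Omega(n\log\log\log n)$. ∎

We close with some observations on the scope of these results.

- We do not determine the optimal size when $\log V=o(n\log\log n)$. For $\mathcal M_K$, the worst-case additive term lies between $n\log\log\log n$ and $n\log\log n$ in order. Theorem 1.3 gives no lower bound for a fixed weight vector.
- Our bounds count variables and constraints. The equations in (2) may be dense, and the wirings in Proposition 3.2 and Lemma 4.1 are chosen by the probabilistic method.
- For $p=2$, the variational formula in [15] already models the $k$-support norm with $n$ small conic constraints. Corollary 1.2(c) concerns formulations with a single nonlinear constraint, as in the sorting-network formulation of [13].
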